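# Network Identifiability from Full Intrinsic Noise: Conditions for a Generic Network to Be the Unique Sparsest Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the reconstruction of a stable linear network from the exact spectral density of a few of its nodes, when every node, measured or not, is driven by its own white noise. The topology and the number of nodes are unknown. Hayden, Yuan and Gonçalves showed that this problem can have a continuum of solutions. We prove that the true network is nevertheless the unique sparsest solution, up to relabelling and rescaling of its latent nodes, under three hypotheses: its parameters are generic, each latent node has three disjoint paths to measured nodes, and a linear rank condition holds.

The last two hypotheses hold for square grids of any size with six suitably placed measurements. For fixed $d\ge3$, they also hold for almost every large $d$-regular directed graph with $d+1$ prescribed nodes measured. Given the first two hypotheses, the rank condition is necessary and sufficient for uniqueness to survive weak correlations between the noise sources. In this robust sense the number $d+1$ is optimal.

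## I. Introduction

A biological network that cannot be perturbed still fluctuates, and one would like to read its structure from those fluctuations. Usually only a small part of the network is measured, and the unmeasured nodes are as noisy as the measured ones.

Hayden, Yuan and Gonçalves [1] posed this problem for linear systems, using the spectral factorization theory of [2], [3]. They treated systems that are globally minimal and minimum phase, and in which each noise source directly affects a single measured state. For these they proved that the output spectral density determines the network among the measured states, in the sense of [4]. With *full intrinsic noise*, meaning an independent source on every state, their conclusion was negative: one latent node already gives a continuum of networks with the same spectral density [1, Sec. V].

Positive results with noisy latent nodes have relied on other restrictions. Sparse-plus-low-rank methods need fewer latent than measured nodes [5], [6]. Latent topology can be recovered for tree-structured networks [7], [8]. Non-Gaussian noise identifies the block among the measured states when at most half of the states are latent [9]. With a known graph, instruments identify selected coefficients from the stationary covariance [10].

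More is known when inputs can be applied. For a known topology with a known excitation at every node, Hendrickx, Gevers and Bazanella [11] characterised generic identifiability by disjoint paths from the children of each node to the measured nodes. Rank tests decide local identifiability of a given parametrisation [3], [12], and the existence of a realization with a prescribed sparsity pattern is studied in [13]. We know of no earlier result that recovers an unknown topology with feedback, on a general class of graphs, from the noise spectrum at a bounded number of nodes.

This paper gives such a result for the full-intrinsic-noise model of [1]. There are three contributions.

1. For generic parameters, a connectivity condition and a local rank test imply global uniqueness. Every network with the same spectral density has at least as many nodes and at least as many edges as the true one. Only the true one, up to relabelling and rescaling, attains both bounds.
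2. We give path conditions that imply the rank test, and verify them for grids and for almost all regular directed graphs of degree at least three. The number of measured nodes is independent of the size of the network.
3. For generic networks satisfying the connectivity condition, the rank test characterises exactly when uniqueness is robust to weak noise correlations.

The latent noise, which causes the ambiguity in [1], is also what makes the proof work. The poles and mode shapes leave finitely many sparsest candidates, and these do not depend on the noise intensities. A candidate that matches one generic choice of intensities must therefore match the contribution of every source separately. We show that this forces it to be the true network.

Section II sets up the problem and Section III contains the main results. Grids and random networks are treated in Section IV and correlated noise in Section V. Section VI concludes, and two longer proofs are given in the appendices.

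### Notation

We write $A(i,j)$ and $A(i,:)$ for an entry and a row of $A$. For a rational matrix, $G^*(s):=G(-s)^T$. A *monomial* matrix has exactly one nonzero entry in each row and column. The field generated by the entries of $A$ is $\mathbb Q(A)$, and $\operatorname{trdeg}$ is transcendence degree over $\mathbb Q$. If $j\to i$ is an edge, then $i$ is a *child* of $j$ and $j$ is a *parent* of $i$. Paths are directed unless stated otherwise and may have length zero. Disjoint paths have no node in common.

## II. Preliminaries

### A. Networks with Full Intrinsic Noise

A *system* $(A,N)$ is given by
$$\dot x=Ax+w,\qquad y=Cx,\qquad C=[\,I\ \ 0\,],$$
where $A\in\mathbb R^{n\times n}$ is Hurwitz, $y(t)\in\mathbb R^p$, and $w$ is white noise of intensity $N\succeq0$. Its output spectral density is
$$\Phi=GNG^*,\qquad G(s)=C(sI-A)^{-1}.$$
The nodes in $M=\{1,\dots,p\}$ are *manifest* and the other $l=n-p$ are *latent*. The graph $\mathcal G$ has an edge $j\to i$ when $i\ne j$ and $A(i,j)\ne0$. Let $m$ be its number of edges. A matrix is *supported on* $\mathcal G$ if its nonzero off-diagonal entries all correspond to edges.

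A *network* is a system whose noise intensity is diagonal, $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. If $g_i$ is column $i$ of $G$, then
$$\Phi=\sum_{i=1}^n\sigma_i\,g_ig_i^*. \tag{1}$$

If $T$ is invertible and $CT=C$, then $(T^{-1}AT,\,T^{-1}NT^{-T})$ has transfer matrix $GT$ and the same spectral density. When $T$ is also monomial, it only relabels and rescales latent nodes. We then call the two systems, and the two state matrices, *equivalent*.

### B. Identifiability

**Definition 1.** A network with $n$ nodes and $m$ edges is *identifiable* if every network with the same spectral density has $n'\ge n$ nodes and $m'\ge m$ edges, and is equivalent to it when $n'=n$ and $m'=m$.

The competing network is arbitrary. It may be non-minimal or non-generic, and some of its noise intensities may vanish. Some preference for sparse solutions is unavoidable, by [1, Sec. V].

A matrix is *generic* if its diagonal entries and edge weights are algebraically independent over $\mathbb Q$. A *$k$-fan* from a latent node consists of $k$ paths from it to $M$ that share only their first node. We make the following assumptions about the true network.

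**Assumption 1.** The diagonal entries of $A$, its edge weights and $\sigma_1,\dots,\sigma_n$ are algebraically independent over $\mathbb Q$.

**Assumption 2.** Every latent node has a 3-fan.

**Assumption 3.** For generic $A$ with graph $\mathcal G$, the only $X$ with zero diagonal that satisfies
$$CX=0,\qquad AX-XA\ \text{ is supported on }\mathcal G \tag{2}$$
is $X=0$.

Assumption 1 excludes a set of parameters of measure zero. The other two depend only on $(\mathcal G,M)$. Assumption 2 can be checked by maximum flows. Assumption 3 says that $n(n-1)-m$ linear equations in $(n-p)(n-1)$ unknowns have full column rank. It holds as soon as this is true for one matrix supported on $\mathcal G$, and it requires
$$m\le p(n-1). \tag{3}$$
It is a local test of the kind used in [3], [12].

### C. Example

The rank test alone does not imply identifiability. Take $p=1$ and $A=\begin{bmatrix}\lambda_1&a\\0&\lambda_2\end{bmatrix}$. Assumption 3 holds, and
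$$\Phi(\mathrm i\omega)=\frac{\sigma_1(\omega^2+\lambda_2^2)+a^2\sigma_2}{(\omega^2+\lambda_1^2)(\omega^2+\lambda_2^2)}.$$
If $|\lambda_2|>|\lambda_1|$, we can exchange $\lambda_1$ and $\lambda_2$ and increase $\sigma_2$ without changing $\Phi$. Some connectivity hypothesis is therefore needed.

### D. Poles and Mode Shapes

A *forest* consists of one out-edge for each latent node, chosen so that following these edges always leads to $M$. One exists exactly when every node has a path to $M$. In that case the latent nodes can be rescaled so that the edges of a forest have weight one, and the state matrix is then called *normalised*.

A generic $A$ has distinct eigenvalues $\lambda_k$, with $\lambda_j+\lambda_k\ne0$ for all $j,k$. Let $v_k$ be its eigenvectors. The vectors $c_k=Cv_k$ are the *mode shapes*. Let $\mathbb F\subset\mathbb C$ be the algebraic closure of $\mathbb Q(A)$.

**Lemma 1.** Suppose that every node has a path to $M$.

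(a) If $A$ is generic, then $g_1,\dots,g_n$ are linearly independent over $\mathbb C$, and so are $g_1g_1^*,\dots,g_ng_n^*$. The same holds if $A$ has distinct negative diagonal entries, unit weights on a forest and no other edges.

(b) Under Assumption 1, $\Phi$ has a pole at every $\lambda_k$.

*Proof.* (a) In the forest case, $g_i$ is a coordinate vector times $\prod_j(s-A(j,j))^{-1}$, with $j$ running over the path from $i$ to $M$. In a nontrivial linear combination of either family, take a node $i$ that occurs and is farthest from $M$. Only its term has a pole at $A(i,i)$, so the combination is nonzero. After clearing denominators, independence is the nonvanishing of a minor that is polynomial in $A$. It therefore passes to generic $A$.

(b) By (a), $(C,A)$ is observable, so $c_k\neq0$. Let $\nu(s)$ be a nonzero entry of column $i$ of $C\operatorname{adj}(sI-A)$. Replacing $A$ by $A+\gamma I$ shifts the roots of $\nu$ by $\gamma$ and those of $\det(sI+A)$ by $-\gamma$. Their resultant is thus a nonzero polynomial in $A$, so $g_i(-\lambda_k)\ne0$ for all $i,k$.

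With $z_k$ a suitably scaled left eigenvector over $\mathbb F$, the residue of $\Phi$ at $\lambda_k$ is
$$c_k\Big(\sum_i\sigma_i\,z_k(i)\,g_i(-\lambda_k)\Big)^T.$$
It is nonzero because the $\sigma_i$ are linearly independent over $\mathbb F$. ∎

From now on $v_k$ is scaled so that the first nonzero entry of $c_k$ is one. Let $\mathbb K\subset\mathbb F$ be the field generated by all the $\lambda_k$ and the entries of all the $c_k$.

## III. Main Results

Section III-A bounds the size of any competing system. Section III-B shows that the span of the $g_ig_i^*$ determines the individual nodes. These facts are combined in Section III-C, and Section III-D gives path conditions for Assumption 3.

### A. The Number of Nodes and Edges

We count parameters by transcendence degree, as is done in generic rigidity theory [14].

**Lemma 2.** If $A$ is generic and Assumptions 2 and 3 hold, then $\operatorname{trdeg}\mathbb K\ge m+p$.

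*Proof.* The transcendence degree of $\mathbb F$ over $\mathbb K$ is the dimension of the space of derivations $\delta$ of $\mathbb F$ that vanish on $\mathbb K$. Such a derivation is determined by $\delta A$, which is supported on $\mathcal G$.

Write $A=V\Lambda V^{-1}$ with $V=[v_1\cdots v_n]$, and put $X=(\delta V)V^{-1}$. Since $\delta\Lambda=0$ and $\delta(CV)=0$, we have $\delta A=XA-AX$ and $CX=0$. The diagonal part of $X$ satisfies (2), so its off-diagonal part does too. By Assumption 3, $X$ is diagonal. Hence $\delta A$ lies in a space of dimension at most $l$, and $\operatorname{trdeg}\mathbb K\ge m+n-l=m+p$. ∎

**Lemma 3.** Let $A$ be generic, let Assumptions 2 and 3 hold, and suppose that $\Phi=GNG^*$ has a pole at every $\lambda_k$. Then every system $(A',N')$ with spectral density $\Phi$ has $n'\ge n$ and $m'\ge m$.

If both are equalities, then $A'=T^{-1}AT$ for a real $T$ with $CT=C$. Moreover, $A'$ can be normalised, and its entries then lie in $\mathbb F$.

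*Proof.* Delete the nodes of the second system that have no path to $M$. This does not change $\Phi$, and it suffices to prove the inequalities for what remains. Normalise $A'$ and put $l'=n'-p$.

Let $\mu_1,\dots,\mu_t$ be the distinct eigenvalues of $A'$, with algebraic multiplicities $n_1,\dots,n_t$. The poles of $\Phi$ in the left half-plane are among them, so $n'\ge n$.

Let $\mathbb E$ be the algebraic closure of the field generated by the $\mu_j$ and the off-diagonal entries of $A'$. Then
$$\operatorname{trdeg}\mathbb E\le m'-l'+t.$$
The diagonal entries of $A'$ also lie in $\mathbb E$. Indeed, prescribing the characteristic polynomial gives $n'$ equations for them, whose leading forms are the elementary symmetric polynomials. These have no common nonzero root, so there are finitely many solutions (cf. [15]).

Suppose that $\lambda_k=\mu_j$. The residue of $\Phi$ there has column space spanned by $c_k$. Computed from the second system, its columns lie in the image under $[\,I\ \ 0\,]$ of the generalised eigenspace of $\mu_j$. This subspace is defined over $\mathbb E$ and has dimension at most $n_j$. Since one entry of $c_k$ is one, adjoining $c_k$ raises the transcendence degree by at most $n_j-1$. Thus the field $\mathbb E\mathbb K$ generated by $\mathbb E$ and $\mathbb K$ satisfies
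$$m+p\le\operatorname{trdeg}\mathbb K\le\operatorname{trdeg}\mathbb E\mathbb K\le m'-l'+t+\sum_j(n_j-1)=m'+p .$$
This proves $m'\ge m$.

If the original system has $n$ nodes and $m$ edges, then nothing was deleted and $\mathbb E\mathbb K$ is algebraic over $\mathbb K$. The entries of $A'$ therefore lie in $\mathbb F$. Its eigenvalues are the $\lambda_k$, and its eigenvector matrix $V'$ can be scaled so that $CV'=CV$. Take $T=VV'^{-1}$. This matrix is real, because $GT=G'$ and the columns of $G$ are independent. ∎

### B. Spectra of Rank One

Each term $g_ig_i^*$ in (1) has rank one. We ask whether their span contains any other matrix $(Gu)(Gu)^*$. Finding the rank-one elements of a span is a familiar step in blind identification [16], but here the span has dimension $n$ and the matrices have size only $p\times p$. The equation to be studied is
$$G\,(uu^T-D)\,G^*=0,\qquad u\in\mathbb C^n,\quad D\in\mathbb C^{n\times n}\text{ diagonal}. \tag{4}$$
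Stability plays no role in this subsection.

**Lemma 4.** If $A$ is generic and every latent node has a 2-fan, then (4) has finitely many solutions up to the scaling $(u,D)\mapsto(tu,t^2D)$.

The proof is in Appendix A. A third path removes all the nontrivial solutions.

**Theorem 1.** If $A$ is generic and Assumption 2 holds, then every solution of (4) has $uu^T=D$. In particular, $u$ has at most one nonzero entry.

*Proof.* Let $S$ be the unique solution, necessarily symmetric, of
$$AS+SA^T=uu^T-D. \tag{5}$$
As in [2], [3], equation (4) becomes $CSG^*+GSC^T=0$. The two terms are strictly proper and have no common pole, so both vanish. Lemma 1(a) gives $CS=0$.

Let $H$ be the set of indices of the nonzero rows of $S$. All of these nodes are latent. Suppose that $H$ is nonempty, and let $\partial H$ be the set of nodes outside $H$ with a parent in $H$. Stopping the paths of a 3-fan when they first leave $H$ shows that each node of $H$ has a 3-fan to $\partial H$ whose other nodes lie in $H$. In particular, $|\partial H|\ge3$.

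For distinct $c,c'\notin H$, entry $(c,c')$ of (5) reads $u(c)u(c')=0$. We may therefore choose $c\in\partial H$ with $u(c)=0$. The entries $(c,j)$ of (5), for $j\in H$, then give
$$\sum_{i\in H}A(c,i)\,S(i,:)=0. \tag{6}$$

Let hats denote restriction to the nodes of $(H\cup\partial H)\setminus\{c\}$, and regard the nodes of $\partial H\setminus\{c\}$ as manifest. The matrix $\hat A$ is generic and every node of $H$ retains a 2-fan. Since $S$ vanishes outside $H\times H$,
$$\hat A\hat S+\hat S\hat A^T=\hat u\hat u^T-\hat D,\qquad \hat C\hat S=0 .$$
Hence $(\hat u,\hat D)$ solves (4) for $\hat A$, and it determines $\hat S$.

By Lemma 4, only finitely many nonzero matrices arise in this way, up to scale. This finite set is invariant under the automorphisms of $\mathbb C$ that fix $\mathbb Q(\hat A)$. So a nonzero multiple of $S$ has entries algebraic over $\mathbb Q(\hat A)$.

The weights of the edges into $c$ are not entries of $\hat A$, so they are algebraically independent over $\mathbb Q(\hat A)$. Equation (6) now forces $S(i,:)=0$ for every parent $i\in H$ of $c$. There is such a parent, which contradicts the definition of $H$. Thus $S=0$. ∎

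### C. Uniqueness of the Sparsest Network

**Theorem 2.** A network that satisfies Assumptions 1–3 is identifiable.

*Proof.* Let $(A',\Sigma')$ be a network with the same spectral density. Lemmas 1(b) and 3 give $n'\ge n$ and $m'\ge m$. Suppose that both are equalities, and normalise $A'$. Then $A'=T^{-1}AT$ has entries in $\mathbb F$, and
$$\sum_i\sigma_i\,g_ig_i^*=\sum_j\sigma'_j\,g'_jg_j'^*.$$
After multiplication by $\det(sI-A)\det(-sI-A)$, each $g_ig_i^*$ and each $g'_jg_j'^*$ is a vector of polynomial coefficients in $\mathbb F$.

Let $\ell$ be a linear functional with coefficients in $\mathbb F$ that annihilates every $g'_jg_j'^*$. Then $\sum_i\sigma_i\ell(g_ig_i^*)=0$. The $\sigma_i$ are linearly independent over $\mathbb F$, so $\ell$ annihilates every $g_ig_i^*$. Consequently
$$\operatorname{span}\{g_ig_i^*\}\subseteq\operatorname{span}\{g'_jg_j'^*\}.$$
The left side has dimension $n$ by Lemma 1(a), so the spans are equal.

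Since $G'=GT$, every column $u$ of $T$ solves (4) for some $D$. By Theorem 1, $T$ is monomial. Then $T\Sigma'T^T$ is diagonal, and Lemma 1(a) gives $T\Sigma'T^T=\Sigma$. ∎

**Remark 1.** The theorem recovers the number of latent nodes and every edge among them. It also determines the matrix $Q$ of the dynamical structure function sought in [1], which is unchanged by equivalence. No condition on the phase is imposed.

**Remark 2.** Under Assumption 1, identifiability requires $m+n+p\le2np$. Indeed, $\Phi$ is determined by $n$ poles and $n$ residues of rank at most one, that is, by at most $2np$ parameters. Fixing the latent noise intensities leaves $m+n+p$ parameters and makes each equivalence class finite. If $m+n+p>2np$, the constant rank theorem gives a continuum of inequivalent networks with the same graph and spectral density.

### D. Path Conditions

Given a total order on the nodes, a path is *increasing* if each of its edges leads to a higher node. *Decreasing* paths are defined likewise.

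**Theorem 3.** Assumption 3 holds if the nodes can be ordered so that one of the following is true.

(i) For every node $k$, the children of $k$ are joined to $M$ by disjoint increasing paths that avoid $k$.

(ii) For every node $k$, the children above $k$ are joined to $M$ by disjoint increasing paths, and those below $k$ by disjoint decreasing paths.

*Proof.* Index rows and columns by position in the order. Let $A$ be generic. Let $A^+$ keep its diagonal and its increasing edges, and let $A^-$ keep its diagonal and its decreasing edges. It suffices to find one matrix supported on $\mathcal G$ for which (2) has no nonzero solution with zero diagonal.

(i) Use $A^+$. Suppose that $X$ is such a solution, and let $x$ be its last nonzero column, with index $k$. Column $k$ of $A^+X-XA^+$ is $(A^+-A(k,k)I)x$. Since $x(k)=0$, we may delete row and column $k$. Denoting this by a tilde,
$$\tilde x=(\tilde A^+-A(k,k)I)^{-1}z,$$
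where $z$ is supported on the children of $k$.

Consider the square submatrix of this inverse whose columns are the children and whose rows are the endpoints of their paths. If all edges off the paths are set to zero, it becomes monomial. It is therefore invertible for generic $A$. As $x$ vanishes on $M$, we get $z=0$ and hence $x=0$, a contradiction.

(ii) Use the matrix with entries $\varepsilon^{|i-j|}A(i,j)$. Substitute $X(i,j)=\varepsilon^{|i-j|}Y(i,j)$ and divide equation $(i,j)$ by $\varepsilon^{|i-j|}$. A term with intermediate index $t$ then carries the exponent $|i-t|+|t-j|-|i-j|$. This is nonnegative, and it is zero exactly when $t$ lies weakly between $i$ and $j$.

At $\varepsilon=0$ the equations therefore split into (2) for $A^+$ and the strictly lower triangular part of $Y$, and (2) for $A^-$ and the strictly upper triangular part. The argument of (i) applies to the first system, with $z$ supported on the children above $k$. It applies to the second with the order reversed. So the equations have full column rank at $\varepsilon=0$, and hence for small $\varepsilon>0$. ∎

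**Corollary 1.** Suppose that every directed cycle contains a manifest node and every latent node has at least three children. Suppose also that the children of each node $k$ are joined to $M$ by disjoint paths avoiding $k$. Then every network on $\mathcal G$ that satisfies Assumption 1 is identifiable.

*Proof.* Stop each path at its first manifest node. Order the latent nodes topologically and put the manifest nodes last. Then (i) holds, and the same paths give 3-fans. Apply Theorems 2 and 3. ∎

The path condition here is close to that of [11], but the topology is unknown and there is no excitation. The next examples have feedback throughout their latent part.

## IV. Examples

### A. Grids

The grid $\{1,\dots,L\}^q$, with $L\ge3$, has edges in both directions between adjacent points. The two directions carry separate weights.

**Corollary 2.** Assumptions 2 and 3 hold for the grid with a suitable set of six manifest nodes if $q=2$, and of $2q$ manifest nodes if $q\ge3$. Under Assumption 1 these networks are identifiable.

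*Proof.* Measure the corners $\mathbf 1=(1,\dots,1)$ and $\mathbf L=(L,\dots,L)$, and $q-1$ neighbours of each. If $q=2$, also measure the other two corners. Order the nodes by coordinate sum, breaking ties arbitrarily.

Given a node $k$, arrange cyclically the coordinates in which it is less than $L$. For each of them, form a path by raising that coordinate to $L$, then the next one, and so on. An interior point of such a path determines its starting coordinate, so the paths meet only at $k$ and $\mathbf L$.

If there are several paths, their penultimate nodes are distinct neighbours of $\mathbf L$, and at most one of these is latent. Stop the paths with a manifest penultimate node there. Removing $k$ leaves the increasing paths required in Theorem 3(ii). The decreasing paths are obtained symmetrically.

For $q\ge3$ the grid is 3-connected, so Assumption 2 follows from Menger's theorem. For $q=2$, an interior node reaches the four corners by going straight to each side and then clockwise along the boundary. A latent boundary node reaches two corners along its own side, and a third by crossing to the opposite side. ∎

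### B. Random Regular Networks

**Theorem 4.** Fix $d\ge3$ and let $M=\{1,\dots,d+1\}$. Choose $\mathcal G$ uniformly among the directed graphs on $n$ nodes, without loops or parallel edges, in which every node has $d$ parents and $d$ children. With probability tending to one as $n\to\infty$, Assumptions 2 and 3 hold. On this event, every network on $\mathcal G$ that satisfies Assumption 1 is identifiable.

The proof is in Appendix B. For instance, four measured nodes suffice for almost every large 3-regular graph with generic parameters. By Remark 2, no set of at most $(d+1)/2$ nodes suffices.

## V. Weakly Correlated Noise

Intrinsic sources are seldom exactly independent, since they share an environment. Call $N\succeq0$ *$\varepsilon$-correlated* if
$$|N(i,j)|\le\varepsilon\sqrt{N(i,i)N(j,j)}\qquad(i\ne j).$$
This property is preserved by equivalence.

**Definition 2.** A network $(A,\Sigma)$ is *robustly identifiable* if the following holds for some $\varepsilon>0$. Let $N\succeq0$ satisfy $\|N-\Sigma\|\le\varepsilon$. Let $(A',N')$ have at most $n$ nodes, at most $m$ edges, $\varepsilon$-correlated noise and the same spectral density as $(A,N)$. Then $A'$ is equivalent to $A$.

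The definition asks for exact recovery of the state matrix, although the correlations are unknown.

**Theorem 5.** Let Assumption 1 hold. Then Assumption 3 is necessary for robust identifiability. If Assumption 2 holds, it is also sufficient.

*Proof. Sufficiency.* Let $\mathcal A$ be the set of real normalised matrices $T^{-1}AT$, with $CT=C$, that have at most $m$ edges. Each gives the spectral density of $(A,\Sigma)$ when paired with $T^{-1}\Sigma T^{-T}$. By Lemma 3 its entries lie in $\mathbb F$, so $\mathcal A$ is countable. Being semialgebraic, it is finite.

Suppose that Definition 2 fails along a sequence $\varepsilon\to0$, with intensities $N_\varepsilon$ and $N'_\varepsilon$. For small $\varepsilon$, $GN_\varepsilon G^*$ still has a pole at every $\lambda_k$. By Lemma 3 the competing state matrix lies in $\mathcal A$ after normalisation. Passing to a subsequence, it is a fixed $A'$ that is not equivalent to $A$.

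Let $D_\varepsilon$ be the diagonal part of $N'_\varepsilon$. Then
$$(1-n\varepsilon)D_\varepsilon\preceq N'_\varepsilon\preceq(1+n\varepsilon)D_\varepsilon.$$
Evaluating the spectral density at a frequency where no column of $G'$ vanishes shows that $D_\varepsilon$ is bounded. A limit point $D\succeq0$ satisfies $G'DG'^*=G\Sigma G^*$, contrary to Theorem 2.

*Necessity.* A node with no path to $M$ can be deleted without changing $\Phi$, so we may assume that there is none. If Assumption 3 fails, then (2) has a nonzero solution $X(A)$ with zero diagonal whose entries are polynomials in $A$ over $\mathbb Q$. By genericity, (2) then holds identically on the matrices supported on $\mathcal G$. Within that space, solve
$$\dot A_t=A_tX(A_t)-X(A_t)A_t,\qquad A_0=A,$$
and let $\dot T_t=T_tX(A_t)$ with $T_0=I$. Then $A_t=T_t^{-1}AT_t$ and $CT_t=C$.

The systems $(A_t,T_t^{-1}\Sigma T_t^{-T})$ all have the same spectral density, and their noise correlations tend to zero with $t$. For small $t\ne0$, $T_t$ is not monomial. By observability it is the only similarity from $A$ to $A_t$ that preserves $C$. So $A_t$ is not equivalent to $A$. ∎

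Combining this with (3) gives exact thresholds.

**Corollary 3.** Let Assumption 1 hold. The least number of manifest nodes for which the network can be robustly identifiable is

- $d+1$ for a random $d$-regular directed graph with fixed $d\ge3$, with probability tending to one;
- $2q$ for the grid $\{1,\dots,L\}^q$ with $q\ge3$ and $L\ge2q$.

*Proof.* Sufficiency follows from Theorems 4 and 5 and Corollary 2. For necessity, (3) gives $p>m/n$. In the first case $m/n=d$. In the second, $m/n=2q(1-1/L)\ge2q-1$. ∎

## VI. Discussion and Conclusions

Full intrinsic noise allows a continuum of explanations of one spectral density. Under Assumptions 1–3, the true network is the only one, up to equivalence, with the fewest nodes and edges. For grids and random regular graphs, the number of measurements needed depends on the degree and not on the size.

These results concern exact spectral densities and generic parameters. They do not cover networks with tied parameters, such as symmetric weights. They give no efficient reconstruction algorithm and no bound on the data required, and the tolerance $\varepsilon$ in Theorem 5 depends on the network.

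Two questions remain open. For exactly independent noise on random regular graphs, we have only placed the least number of manifest nodes above $(d+1)/2$ and at most $d+1$. We also do not know whether Theorem 3(i) remains true when the paths are not required to increase.

## Appendix A: Proof of Lemma 4

### An ordering

We first order the nodes so that every latent node has a higher child and a lower child. This is the rubber-band construction of [17], [18].

Give the out-edges of each latent node positive transition probabilities, and stop the resulting random walk on $M$. Let $f(v)$ be the expected label of the node where the walk from $v$ stops. Let a 2-fan from $v$, stopped on reaching $M$, pass through the children $j$ and $j'$. As the probabilities along its paths tend to one, $f(j)$ and $f(j')$ tend to different labels. Thus $f(j)-f(j')$ is a nonzero rational function of the probabilities.

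Choose the probabilities so that all these functions are nonzero. For each latent $v$, the value $f(v)$ is then a positively weighted average of values that are not all equal. Order the nodes by $f$, breaking ties arbitrarily, and index them by position. Choosing a higher child and a lower child for each latent node gives an increasing forest and a decreasing forest.

### A degenerate family

Let $A_\varepsilon$ have fixed distinct negative diagonal entries, weight $\varepsilon^{|i-j|}$ on each edge $j\to i$ of the two forests, and no other edges. Put $\Theta=\operatorname{diag}(\varepsilon,\dots,\varepsilon^n)$ and $\Theta_M=C\Theta C^T$. Let $G$, $G_+$ and $G_-$ be the transfer matrices of $A_\varepsilon$, $\Theta^{-1}A_\varepsilon\Theta$ and $\Theta A_\varepsilon\Theta^{-1}$. Then
$$G_+=\Theta_M^{-1}G\Theta,\qquad G_-=\Theta_MG\Theta^{-1}.$$
As $\varepsilon\to0$, these converge to the transfer matrices $\bar G_+$ and $\bar G_-$ of the increasing and decreasing forests with unit weights.

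We claim that, for small $\varepsilon$, there is no nonzero diagonal $D$ of trace zero with $\operatorname{rank}GDG^*\le1$. Suppose that such matrices exist along a sequence $\varepsilon\to0$, and scale them so that $\|D\|=1$. The vanishing of the $2\times2$ minors of $GDG^*$ is equivalent to
$$\begin{aligned}&(G_+\Theta^{-2}DG_+^*)(a,b)\;(G_-\Theta^{2}DG_-^*)(a',b')\\&\qquad=(G_+DG_-^*)(a,b')\;(G_-DG_+^*)(a',b)\end{aligned} \tag{7}$$
for all $a,b,a',b'\in M$. At any fixed $s$ away from the limiting poles, the right side stays bounded.

Since the trace is zero, $D$ has one entry of modulus one and another of modulus at least $1/n$. Hence $\alpha=\|\Theta^{-2}D\|$ and $\beta=\|\Theta^2D\|$ satisfy $\alpha\beta\ge\varepsilon^{-2}/n$. Along a subsequence, $\Theta^{-2}D/\alpha\to D_+\ne0$ and $\Theta^2D/\beta\to D_-\neq0$.

Divide (7) by $\alpha\beta$ and pass to the limit. Every entry of $\bar G_+D_+\bar G_+^*$ times every entry of $\bar G_-D_-\bar G_-^*$ is then zero. Both rational matrices are nonzero by Lemma 1(a). This contradiction proves the claim.

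### Generic matrices

For any complex $A$ supported on $\mathcal G$, let $P(s)=C\operatorname{adj}(sI-A)$. The diagonal matrices $D$ with $\operatorname{rank}PDP^*\le1$ form a projective variety $\mathcal Y_A\subset\mathbb P^{n-1}$.

By projective elimination, the set of $A$ for which $\mathcal Y_A$ meets the hyperplane $\operatorname{tr}D=0$ is Zariski closed and defined over $\mathbb Q$. By the claim it is a proper subset, so it contains no generic $A$. A projective variety that misses a hyperplane is finite. Thus, for generic $A$, there are finitely many $D$ in (4) up to scale.

For fixed $D$, equation (4) prescribes $\nu(s)\nu(-s)$ for each entry $\nu$ of the polynomial vector $Pu$. By unique factorization this leaves finitely many choices of $Pu$. Finally, $Pu$ determines $u$ by Lemma 1(a). ∎

## Appendix B: Proof of Theorem 4

We construct an order that satisfies Theorem 3(i). Its paths also give a $d$-fan from every latent node, which proves Assumption 2.

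### A sufficient partition

Suppose that the nodes are partitioned into a list of classes, each spanned by a tree directed towards a root, with the following properties.

- **(P1)** The first $d+1$ classes $R_a$ have roots $a\in M$. The children of every other root lie in earlier classes.
- **(P2)** No node has two children in one class.
- **(P3)** The children of each $a\in M$ are joined to $M$ by disjoint paths that avoid $a$ and use only tree edges and out-edges of latent roots.

By (P1), the tree edges and the out-edges of latent roots form an acyclic graph. Order the nodes so that these edges increase. Then (P3) gives the required paths for manifest nodes.

For a latent node $k$, put a token on each child. The tokens occupy distinct classes. While the last occupied class has a latent root, move its token to that root, and then to a child of the root in an unoccupied class. This is possible because the root has children in $d$ distinct earlier classes and there are only $d-1$ other tokens. Finally, move every token to its manifest root.

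A vacated class is never entered again, so the paths are disjoint. If $k$ is a root, no token visits its class. Otherwise its class is visited only by the token that starts at the successor of $k$ in the tree. In both cases the paths avoid $k$.

It remains to construct such a partition with high probability, that is, with probability tending to one.

### Local structure

We use the configuration model (see [19] for the method). Each node has $d$ out-stubs and $d$ in-stubs, which are matched uniformly at random. The result has no loops or parallel edges with probability bounded away from zero, and it is uniform on that event. So statements that hold with high probability transfer to $\mathcal G$. Any $t=O(\log n)$ prescribed, compatible pairs of stubs are matched with probability $(1+o(1))(dn)^{-t}$.

For a constant $\eta>0$, put
$$h=\lfloor(1-\eta)\log_dn\rfloor,\qquad r=\lceil2d\eta\log_2n\rceil,\qquad J=\lceil2/\eta\rceil .$$
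Take $\eta$ so small that $d\eta<1/4$ and $(2d^2)^{50r}\le\sqrt n$ for large $n$. Let $B$ be the set of nodes with a path of length at most $h$ to $M$. Then $|B|=O(n^{1-\eta})$.

Connectedness and cycles refer to the underlying undirected multigraph unless stated otherwise. A cycle is *short* if its length is at most $10r$. Call an edge *bad* if it enters $B$ or lies on a short cycle, and *good* otherwise. A *good walk* is a directed walk of good edges. Distinct good walks of length at most $5r$ from one node have distinct ends, since otherwise their union would contain a short cycle.

For every fixed $K$, the following hold with high probability.

- **(S1)** No connected subgraph with at most $50r$ edges contains two cycles, two manifest nodes, or a cycle and a manifest node.
- **(S2)** If $\Omega$ is a connected subgraph with at most $K$ nodes, then at most $J+1$ bad edges not in $\Omega$ start at nodes of $\Omega$. There are none if $\Omega$ contains a cycle or a manifest node.

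For (S1), a minimal violating subgraph with $t$ edges has at most $t-1$ latent nodes and one of polynomially many shapes in $t$. The expected number of these subgraphs is at most $r^{O(1)}(2d^2)^{50r}/n=o(1)$.

For (S2), consider first the edges into $B$. Each starts a walk of length at most $h+1$ to $M$. Add these walks to $\Omega$ one at a time, stopping each when it reaches $M$ or a node already present. Each addition multiplies the expected number of configurations by $O(hd^h/n)=O(n^{-\eta}\log n)$. The expected number of choices of $\Omega$ is $O(n)$, and it is $O(1)$ if $\Omega$ contains a cycle or a manifest node. So with high probability there are fewer than $J$ such edges in general, and none in the latter cases.

By (S1), at most one short cycle meets $\Omega$, and it does so in a connected subgraph. It contributes at most two further edges. It contributes none if $\Omega$ contains a cycle, and it does not exist if $\Omega$ contains a manifest node. This proves (S2).

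Fix $\kappa$ with $d^\kappa-(J+1)\ge2^\kappa$, and take $K=(J+2)d^{2\kappa+2}$. Call a node *fertile* if it is outside $B$ and every directed walk of length at most $\kappa$ from it is good.

Let $v$ be fertile, and apply (S2) to the tree of good walks of length at most $2\kappa$ from $v$. Each infertile descendant at depth $\kappa$ accounts for a separate bad edge, so at least $2^\kappa$ of these descendants are fertile. By iteration, $v$ reaches at least $2^{r-\kappa}\ge2^{-\kappa}n^{2d\eta}$ nodes by good walks of length at most $r$.

### The first classes

Reveal the in-edges of the nodes of $B$ by a backward breadth-first search from $M$. Give each $a\in M$ the colour $a$. A newly discovered node takes the colour of the node from which it was discovered.

When a node is processed, *reject* it if one of its parents already has a revealed edge to another node of the same colour. Let $R_a$ consist of the nodes of $B$ of colour $a$ whose search path to $a$ contains no rejected node. It is spanned by a tree with root $a$, and no node has two children in it.

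A *terminal of type $a$* is a node outside $B$ with one child in each $R_b$, $b\ne a$. We claim that, for a constant $c>0$, with high probability there are at least $cn^{1-d\eta}$ terminals of each type.

Pause the search after processing the nodes at distance less than $h$ from $M$. Each revealed edge comes from a previously seen node with conditional probability $O(n^{-\eta})$. Follow a given sequence of $h$ in-stub labels backwards from $b\in M$. With probability $1-O(hn^{-\eta})$, no such repetition occurs while the first $h$ nodes of this walk are processed. Sequences with this property end at distinct nodes at distance $h$, whose successors in the search lie in $R_b$. By Markov's inequality, with high probability these ends form a set $U_b$ with $|U_b|\ge d^h/2$, for every $b$.

Condition on this stage. All stubs of nodes outside $B$ are free, as are all in-stubs of the sets $U_b$. Count the nodes $v\notin B$ such that

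- $v$ has one child in each $U_b$, $b\ne a$, and
- no parent of any of these children has a second edge to a node of $B$ of that child's colour.

Each such node is a terminal of type $a$. A given $v$ meets the first condition with probability at least a constant times $n^{-d\eta}$. It then meets the second with probability $1-o(1)$, because only a bounded number of further exposures must avoid $B$ and the nodes already met.

Exchanging the heads of two edges changes the count by $O(1)$. By Azuma's inequality for random matchings, the count is within $n^{2/3}$ of its mean with high probability. This proves the claim.

### Reaching the terminals

Condition on all the in-edges of $B$, which determine the terminals. From a node $v\notin B$, explore forwards to depth $r$ without entering $B$. Until a terminal of type $a$ is found, each newly revealed edge reaches one with probability at least $cn^{-d\eta}$. The probability of reaching $2^{-\kappa}n^{2d\eta}$ nodes without finding one is therefore $o(1/n)$.

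By a union bound, with high probability every fertile node reaches a terminal of each type by a path of length at most $r$ that avoids $B$.

We need such a path to be good. Take two fertile descendants at depth $\kappa$ of a fertile node $v$. Suppose that good walks of length at most $r$ from both of them met short cycles. These cycles and the walks from $v$ would violate (S1), even if the two cycles coincided, since the walks use no edge of either. So for one of the two descendants, every path of length at most $r$ that avoids $B$ is good. Hence:

- **(S3)** Every fertile node has a good path of length at most $r+\kappa$ to a terminal of each type.

### The remaining classes

By (S2), the out-edges of each $a\in M$ are good and its children are fertile. Use (S3) to join each child of $a$ to a terminal of type $a$. These paths are all disjoint, by the distinctness of good walks and by (S1). Terminals have no good out-edges. So the chosen paths, together with all the other terminals, form disjoint trees rooted at terminals.

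Consider the nodes outside $\bigcup_aR_a$ that have a good path of length at most $2r$ to these trees. Attach them by breadth-first search along good edges. The resulting trees have depth at most $4r$ for large $n$, and they are the next classes.

If a node had two children in one of these trees, some tree edge would lie on a cycle of length at most $8r+2$. This is impossible for a good edge, so (P2) holds for these classes. For (P3), follow the chosen paths from the children of $a$ to their $d$ terminals, and continue through the $d$ different trees $R_b$, $b\ne a$.

Let $Z$ be the set of nodes not yet assigned. By (S3), no node of $Z$ has a good edge to a fertile node. We show that $Z$ contains no directed cycle.

Suppose that it does. Let $\Omega_0$ be that cycle if it has at most $J+2$ nodes, and a subpath with $J+2$ nodes otherwise. At each node of $\Omega_0$ choose an out-edge that is not on the cycle. Form $\Omega$ by adding all good walks of length at most $\kappa+1$ that begin with a chosen edge. Since good edges lie on no short cycle, these walks form disjoint trees hanging from $\Omega_0$.

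Each chosen edge is bad or has an infertile head. So each node of $\Omega_0$ accounts for a separate bad edge that starts in $\Omega$ and is not in $\Omega$. This contradicts (S2) in both cases.

Finally, make each node of $Z$ a class by itself, and list these classes last, with children before parents. Properties (P1)–(P3) now hold, and Theorems 2 and 3 complete the proof. ∎

## References

[1] D. Hayden, Y. Yuan and J. Gonçalves, "Network identifiability from intrinsic noise," *IEEE Trans. Autom. Control*, vol. 62, 2017; arXiv:1310.0375.

[2] B. D. O. Anderson, "The inverse problem of stationary covariance generation," *J. Stat. Phys.*, vol. 1, 1969.

[3] K. Glover and J. C. Willems, "Parametrizations of linear dynamical systems: canonical forms and identifiability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[4] J. Gonçalves and S. Warnick, "Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks," *IEEE Trans. Autom. Control*, vol. 53, 2008.

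[5] A. Jalali and S. Sanghavi, "Learning the dependence graph of time series with latent factors," *Proc. ICML*, 2012.

[6] M. Zorzi and R. Sepulchre, "AR identification of latent-variable graphical models," arXiv:1405.0027.

[7] S. Salehkaleybar, J. Etesami, N. Kiyavash and K. Zhang, "Learning vector autoregressive models with latent processes," arXiv:1702.08575.

[8] S. Talukdar, D. Deka, M. Chertkov and M. Salapaka, "Topology learning of radial dynamical systems with latent nodes," arXiv:1803.02793.

[9] P. Geiger, K. Zhang, M. Gong, D. Janzing and B. Schölkopf, "Causal inference by identification of vector autoregressive processes with hidden components," arXiv:1411.3972.

[10] A. L. Garcez Vicente and S. Salehkaleybar, "Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables," arXiv:2610.31310.

[11] J. M. Hendrickx, M. Gevers and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," arXiv:1803.05885.

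[12] J. A. Baaijens and J. Draisma, "On the existence of identifiable reparametrizations for linear compartment models," *SIAM J. Appl. Math.*, vol. 76, 2016.

[13] Y. Du and J. S. Li, "Realizations of linear systems with prescribed sparsity patterns," arXiv:2603.28754.

[14] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[15] S. Friedland, "Inverse eigenvalue problems," *Linear Algebra Appl.*, vol. 17, 1977.

[16] L. De Lathauwer, J. Castaing and J.-F. Cardoso, "Fourth-order cumulant-based blind identification of underdetermined mixtures," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[17] N. Linial, L. Lovász and A. Wigderson, "Rubber bands, convex embeddings and graph connectivity," *Combinatorica*, vol. 8, 1988.

[18] J. Cheriyan and J. H. Reif, "Directed s-t numberings, rubber bands, and testing digraph k-vertex connectivity," *Combinatorica*, vol. 14, 1994.

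[19] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1999.
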